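\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}

\title{Averaged Orthogonal Impulse Responses under Time-Varying Covariance: A Short Proof of a Corrected Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the central limit theorem of Patilea and Ra\"{\i}ssi (2020) for the averaged orthogonal impulse response functions (OIRF) of a vector autoregression with time-varying covariance. The theorem does not hold as printed. The estimator has a bias of the order of the bandwidth, which dominates $T^{-1/2}$, and one term of the asymptotic variance has to be replaced. We give a short proof of the corrected theorem, for the same estimator, the whole range of its bandwidth, and piecewise Lipschitz covariances with breaks. The proof rests on a matrix inequality, a variance bound and the symmetry of the kernel. Combining two bandwidths gives an estimator that is $\sqrt T$-asymptotically normal around the averaged OIRF itself.
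\end{abstract}

\noindent\textbf{Keywords:} Boundary bias; Cholesky factor; Jackknife; Heteroscedastic VAR.

\section{Introduction}

When the variance of economic shocks changes over time, so do the orthogonal impulse response functions (OIRF), and comparing two periods requires a summary of each. Patilea and Ra\"{\i}ssi (2020), hereafter PR, propose the time average of the OIRF. They estimate it by averaging the Cholesky factors of kernel covariance estimates with bandwidth $h$. The autoregressive parameters are estimated by adaptive least squares (ALS), following Xu and Phillips (2008) and Patilea and Ra\"{\i}ssi (2012). The main result of PR, their Proposition 3.5, asserts that the estimation error, multiplied by $\sqrt T$, has a centered normal limit when $Th^4\to0$ and $Th^2\to\infty$.

Our aim is to obtain the limit law of this estimator by a simple argument. The printed statement cannot be proved, because it fails already for a Gaussian autoregression with constant variance. We prove it with the centering and the variance corrected, and we recover the original centering for a two-bandwidth version of the estimator.

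The only earlier argument we know of is that of PR. It uses an expansion of kernel integrals with differentiable weights, the Jacobian of the Cholesky map, and conversions between three averaging windows. It also imports the ALS theory of Patilea and Ra\"{\i}ssi (2012), which relies on a uniform central limit theorem for martingale arrays. Here the dates are simply split into two groups. Let $\rho=h+(Th)^{-1/2}$. Near the ends of the period and near the breaks, the estimated Cholesky factor is deterministic up to an error $\rho$. Elsewhere it is linear in the kernel estimate up to an error $\rho^2$. The first group is a fraction $O(h)$ of the dates, so the average error is $O(\rho^2)$. The bandwidth condition of PR says exactly that $\rho^2=o(T^{-1/2})$. We also treat the ALS step directly, for nonrandom bandwidths. No result of PR is used, and the only non-elementary tools are the martingale central limit theorem and Burkholder's inequality.

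Several ingredients come from earlier work. Linearizing a function of local covariance estimates is the method of Jacod and Rosenbaum (2013) for volatility functionals. Biases proportional to the window length, caused by borders and volatility jumps, appear in Jacod and Rosenbaum (2015). Figueroa-L\'opez, Pang and Wu (2024) consider general kernels, and Mies (2023) studies a linearized estimator for locally stationary series. These results concern other estimators and smooth functions, whereas the kernel estimates of PR reach singular matrices, at which the Cholesky map is not differentiable. We deal with this through an inequality of Parlett, studied by Edelman and Mascarenhas (1995), and we include a short proof of it. The two-bandwidth correction is the jackknife of Schucany and Sommers (1977), applied to volatility functionals by Li, Liu and Xiu (2019).

\subsection{A scalar example}\label{example}

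The following computation, made rigorous by Proposition \ref{expansion}, shows where the bias comes from. Take a univariate series with unit innovation variance and a period $[\alpha,\beta]$ of rescaled time. PR smooth the squared residuals dated in $(\alpha+h/2,\beta-h/2]$ with a symmetric kernel supported in $[-1,1]$, without renormalizing the weights. They then integrate the square root of the result over $[\alpha-h/2,\beta+h/2]$.

Let $F$ be the distribution function of the kernel. At time $\alpha+h/2+hz$, $|z|\le1$, the variance estimate is close to $F(z)$. These times therefore contribute $h\int_{-1}^1\sqrt F$. They stand for the part $[\alpha,\alpha+3h/2]$ of the period, so they ought to contribute $3h/2$. By symmetry $\int_{-1}^1F=1$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{kappa}
\kappa:=\frac32-\int_{-1}^1\sqrt{F(z)}\,dz\ \ge\ \frac32-\sqrt2>0 .
\end{equation}
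Thus $\kappa h$ is lost at each end, whatever the kernel, and $\sqrt T h\to\infty$. The loss would vanish if $\sqrt F$ could be replaced by its linearization $(1+F)/2$. The proof in PR makes this replacement, although the variance estimate is not consistent at these times.

The paper is organized as follows. Section \ref{model} sets out the model. Section \ref{results} defines the estimators and states the results. Section \ref{numerical} evaluates the size of the bias. The assumptions and all the proofs are in the Appendix.

\section{Averaged orthogonal impulse response functions}\label{model}

Let $X_t\in\mathbb R^d$ and $x_t=(X_{t-1}',\dots,X_{t-p}')'$. We consider the stable VAR model
\begin{equation}\label{var}
X_t=A_0x_t+u_t,\qquad u_t=H_t\epsilon_t,\qquad H_t=H(t/T),\qquad t=1,\dots,T,
\end{equation}
with $A_0=(A_{01},\dots,A_{0p})$ and $\vartheta_0=\vc(A_0)$. The $\epsilon_t$ are iid with mean zero and covariance $I_d$. The function $H(\cdot)$ is deterministic and piecewise Lipschitz, and its values are lower triangular with positive diagonal. Hence $H(v)$ is the Cholesky factor of $\Sigma(v)=H(v)H(v)'$. We write $\Sigma_t=\Sigma(t/T)$.

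Let $\mathbb A$ be the $pd\times pd$ companion matrix of \eqref{var} and $J=(I_d,0,\dots,0)$. The moving average coefficients are $\Phi_i=J\mathbb A^iJ'$. Fix $q\in(0,1)$ and $r\in(q/2,1-q/2)$, and put $\alpha=r-q/2$, $\beta=r+q/2$. The averaged OIRF of PR is
$$
\bar\theta_r^q(i)=\Phi_i\bar H(r),\qquad \bar H(r)=\frac1q\int_\alpha^\beta H(v)\,dv,\qquad i=0,1,\dots
$$

\section{OIRF estimates and their asymptotic behavior}\label{results}

\subsection{The autoregressive parameters}

Let $\widehat u_t$ be the ordinary least squares (OLS) residuals of \eqref{var}. Let $w_{tj}$ be the symmetric matrix with entries $(Tb_{kl})^{-1}K\{(t-j)/(Tb_{kl})\}$, for a kernel $K$ and nonrandom bandwidths $b_{kl}$. With $\odot$ denoting the entrywise product, the ALS estimator is
$$
\widehat\vartheta_{ALS}=\Big(\sum_{t=1}^Tx_tx_t'\otimes\widehat\Sigma_t^{-1}\Big)^{-1}\sum_{t=1}^Tx_t\otimes\widehat\Sigma_t^{-1}X_t,
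\qquad
\widehat\Sigma_t=\sum_{j=1}^Tw_{tj}\odot\widehat u_j\widehat u_j' .
$$
As PR note, this definition presupposes that $\widehat\Sigma_t$ is kept positive definite, for instance by taking all the $b_{kl}$ equal. We allow any common bandwidth. We also allow unequal ones, provided the eigenvalues of $P_t=\sum_{j=1}^Tw_{tj}\odot\Sigma_j$ stay above a positive constant. For a common bandwidth this property is automatic. Define
$$
\Gamma(v)=\sum_{m\ge0}\mathbb A^mJ'\Sigma(v)J(\mathbb A')^m,\qquad
\Lambda_1=\int_0^1\Gamma(v)\otimes\Sigma(v)^{-1}dv .
$$

\begin{lemma}\label{als}
Under Assumptions {\bf A0}--{\bf A2} in the Appendix,
\begin{equation}\label{gls}
\sqrt T(\widehat\vartheta_{ALS}-\vartheta_0)=\Lambda_1^{-1}\frac1{\sqrt T}\sum_{t=1}^Tx_t\otimes\Sigma_t^{-1}u_t+\oP(1).
\end{equation}
\end{lemma}

This is the equivalence between adaptive and generalized least squares that PR take from Patilea and Ra\"{\i}ssi (2012). There it is obtained for slightly different weights and uniformly in the $b_{kl}$. We do not reprove that uniformity, which is not part of the statement of Proposition 3.5 of PR. The first step enters our results only through \eqref{gls}, so they also hold for any data-driven or regularized version that satisfies it.

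\subsection{The averaged Cholesky factor}

For a kernel $L$ and a bandwidth $h$, let
$$
\ell_{tj}=\frac1{Th}L\Big(\frac{t-j}{Th}\Big),\qquad
\mathcal J=\Big\{j:\alpha+\frac h2<\frac jT\le\beta-\frac h2\Big\},\qquad
\widehat V_t=\sum_{j\in\mathcal J}\ell_{tj}\widehat u_j\widehat u_j' .
$$
Let $\widehat H_t$ be lower triangular with nonnegative diagonal and $\widehat H_t\widehat H_t'=\widehat V_t$. When $\widehat V_t$ is singular, any such factor may be used. With $[\cdot]$ denoting the integer part, the estimators of PR are
\begin{equation}\label{est}
\bar{\widehat H}(r)=\frac1{[qT]+1}\sum_{|t-[rT]|\le[(q+h)T/2]}\widehat H_t,
\qquad
\hat{\bar\theta}_r^q(i;h)=\widehat\Phi_i^{als}\,\bar{\widehat H}(r),
\end{equation}
where $\widehat\Phi_i^{als}$ is $\Phi_i$ evaluated at $\widehat\vartheta_{ALS}$.

Let $F(z)=\int_{-\infty}^zL$, and let $\mathcal P$ be the finite set of points of $(\alpha,\beta)$ that separate the Lipschitz pieces of $H$. For $\tau\in\mathcal P$, let $H^\tau(z)$ be the Cholesky factor of $F(z)\Sigma(\tau+)+\{1-F(z)\}\Sigma(\tau-)$. With $\kappa$ given by \eqref{kappa}, put
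$$
B(r)=-\frac\kappa q\{H(\alpha+)+H(\beta-)\}
+\frac1q\sum_{\tau\in\mathcal P}\Big\{\int_{-1}^1H^\tau(z)\,dz-H(\tau-)-H(\tau+)\Big\}.
$$
Only the discontinuities of $H$ contribute to the sum. Finally, let $\Psi$ be the linear map that sets the entries above the diagonal of a matrix to zero and halves the diagonal, and let $\eta_t=\Psi(\epsilon_t\epsilon_t'-I_d)$.

\begin{proposition}\label{expansion}
Under Assumptions {\bf A0}, {\bf A1} and {\bf A2}(iii)--(iv),
$$
\bar{\widehat H}(r)=\bar H(r)+hB(r)+\frac1{qT}\sum_{\alpha T<t\le\beta T}H_t\eta_t+\oP(T^{-1/2}).
$$
\end{proposition}

\subsection{The averaged OIRF estimates}

We can now state the corrected form of Proposition 3.5 of PR. Define
$$
\overline C_i(r)=(\bar H(r)'\otimes I_d)\sum_{m=0}^{i-1}J(\mathbb A')^{i-1-m}\otimes\Phi_m,
\qquad
W_i(r)=\frac1{q^2}\int_\alpha^\beta\Var\{\vc(\Phi_iH(v)\eta_1)\}\,dv .
$$

\begin{proposition}\label{main}
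Under Assumptions {\bf A0}--{\bf A2}, for every $r\in(q/2,1-q/2)$ and $i\ge0$,
\begin{equation}\label{clt}
\sqrt T\vc\Big(\hat{\bar\theta}_r^q(i;h)-\bar\theta_r^q(i)-h\Phi_iB(r)\Big)
\Rightarrow\mathcal N\big(0,\ \overline C_i(r)\Lambda_1^{-1}\overline C_i(r)'+W_i(r)\big).
\end{equation}
Moreover,
\begin{equation}\label{jack}
\sqrt T\vc\Big(2\hat{\bar\theta}_r^q(i;h)-\hat{\bar\theta}_r^q(i;2h)-\bar\theta_r^q(i)\Big)
\end{equation}
converges to the same limit.
\end{proposition}

The matrices $\overline C_i(r)$ and $\Lambda_1$ are those of PR. Their statement differs from \eqref{clt} in two respects, and both changes are necessary.

First, it has no term $h\Phi_iB(r)$. If $H$ is continuous on $(\alpha,\beta)$, then by \eqref{kappa} $B(r)$ is triangular with negative diagonal, hence invertible. Since $\sqrt Th\to\infty$, \eqref{clt} shows that
$$
\sqrt T\,\big\|\hat{\bar\theta}_r^q(i;h)-\bar\theta_r^q(i)\big\|\to\infty\quad\text{in probability}
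$$
whenever $\Phi_i\ne0$, and in particular for $i=0$. This happens for every admissible kernel and bandwidth.

Second, in place of $W_i(r)$ PR have a matrix $D_i(r)\Omega(r)D_i(r)'$. Here $\Omega(r)$ is the average over the period of the covariance of $\operatorname{vech}(u_tu_t')$, and $D_i(r)$ is $I_d\otimes\Phi_i$ times the Jacobian of the Cholesky map at the average of $\Sigma$. For $d=1$ and $i=0$, their expression and ours are respectively
$$
\frac{\Var(\epsilon_1^2)}4\,\frac{\int_\alpha^\beta H^4}{\int_\alpha^\beta H^2}
\qquad\text{and}\qquad
\frac{\Var(\epsilon_1^2)}{4q^2}\int_\alpha^\beta H^2 .
$$
For Gaussian errors and $H\equiv1$ these equal $1/2$ and $1/(2q)$. The latter is $T$ times the Cram\'er--Rao bound for a standard deviation estimated from $qT$ observations. When $H$ varies, inserting the factor $1/q$ is not enough, since the Jacobian depends on time and must stay inside the integral.

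\section{Numerical illustration}\label{numerical}

Take $d=1$, $H\equiv1$, Gaussian errors, $i=0$ and $q=1/2$, so that the asymptotic standard deviation is $T^{-1/2}$. For the Epanechnikov kernel, $F(z)=(1+z)^2(2-z)/4$ on $[-1,1]$ and $\kappa=3/2-(6\sqrt3-4)/5\approx0.2215$. The table gives the ratio of the absolute bias $2\kappa h/q$ to the standard deviation for the two bandwidths in the experiments of PR. The entries are computed from \eqref{clt} and are not simulated.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $T=100$ & $T=800$ & $T=10^6$\\ \hline
$h=qT^{-1/3}/(2\sqrt3)$ & 0.28 & 0.39 & 1.28\\ \hline
$h=qT^{-2/7}/(2\sqrt3)$ & 0.34 & 0.54 & 2.47\\ \hline
\end{tabular}
\end{center}
The ratio diverges slowly. Also, a normal Q-Q plot remains straight after a shift and a change of scale, so \eqref{clt} is compatible with the approximate normality that PR report.

\section{Appendix}

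Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\|Y\|_s=(E\|Y\|^s)^{1/s}$. The constants $c$, and those implied by $O(\cdot)$, depend neither on $T$ nor on the dates.

\subsection{Cholesky factors of possibly singular matrices}

For $H$ lower triangular with positive diagonal, let $\mathcal D_H(S)=H\Psi\{H^{-1}S(H^{-1})'\}$. The first bound below is Parlett's inequality, without an explicit constant. Neither bound requires $S$ to be small.

\begin{lemma}\label{chol}
Let $G$ be lower triangular with nonnegative diagonal and $S=GG'-HH'$. Then
$$
\|G-H\|\le c\|S\|,\qquad\|G-H-\mathcal D_H(S)\|\le c\|S\|^2,
$$
where $c$ depends only on $d$ and on bounds for $\|H\|$ and $\|H^{-1}\|$.
\end{lemma}

\begin{proof}
The matrix $U=H^{-1}G-I_d$ is lower triangular with diagonal entries at least $-1$, and $H^{-1}S(H^{-1})'=U+U'+UU'$. On the closed set of such $U$, consider the ratio $\|U\|/\|U+U'+UU'\|$. Its denominator vanishes only if $I_d+U$ is orthogonal, which forces $U=0$. The ratio is bounded near zero because $\|U+U'\|\ge\|U\|$. It tends to zero at infinity because $\|UU'\|\ge\|U\|^2/\sqrt d$. By continuity it is bounded, so $\|U\|\le c\|S\|$. Both claims follow, since $G-H=HU$ and, as $\Psi(U+U')=U$, we have $G-H-\mathcal D_H(S)=-H\Psi(UU')$.
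\end{proof}

\subsection{Assumptions}

\noindent\textbf{Assumption A0:} The $\epsilon_t$ are iid with mean zero, covariance $I_d$ and $E\|\epsilon_t\|^8<\infty$. Every product of three components of $\epsilon_t$ has mean zero. The spectral radius of $\mathbb A$ is less than one.

\medskip
\noindent\textbf{Assumption A1:} The matrices $H(v)$ are lower triangular with positive diagonal. The function $H$ is bounded, and Lipschitz on each interval of a finite partition of $(0,1]$. The eigenvalues of $\Sigma(v)$ are bounded away from zero.

\medskip
\noindent\textbf{Assumption A2:} (i) $K$ is a bounded symmetric density, nonincreasing on $[0,\infty)$. (ii) The $b_{kl}$ lie in $[c_{min}b_T,c_{max}b_T]$, where $0<c_{min}<c_{max}<\infty$ and $b_T+1/(Tb_T^2)\to0$. (iii) $L$ is a symmetric Lipschitz density supported in $[-1,1]$. (iv) $Th^4+1/(Th^2)\to0$.

\medskip
These conditions are implied by the assumptions of the same names in PR. We do not need their rank condition on $\mathbb A$ or their conditions on the derivative and the Fourier transform of $K$. As usual, the initial vector $x_1$ is taken to be independent of $(\epsilon_t)_{t\ge1}$ with $\|x_1\|_8\le c$. This covers fixed initial values and the infinite moving average solution.

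\subsection{Proofs}

Martingale differences refer to the filtration $\mathcal F_t=\sigma(x_1,\epsilon_1,\dots,\epsilon_t)$. We use two classical facts about arrays of martingale differences $Y_t$; see Hall and Heyde (1980), Theorem 2.10 and Corollary 3.1. The first, from the inequalities of Burkholder and Minkowski, is
\begin{equation}\label{burk}
\Big\|\sum_tY_t\Big\|_4^2\le c\sum_t\|Y_t\|_4^2 .
\end{equation}
The second is the central limit theorem: if $\|Y_t\|_4\le c$ and $T^{-1}\sum_{t\le T}E(Y_tY_t'\mid\mathcal F_{t-1})$ converges in probability to a constant matrix $V$, then $T^{-1/2}\sum_{t\le T}Y_t\Rightarrow\mathcal N(0,V)$.

We begin with some standard properties of the model. We have
$$x_t=\mathbb A^{t-1}x_1+\sum_{m=0}^{t-2}\mathbb A^mJ'u_{t-1-m},$$
and $\|\mathbb A^m\|$ decays geometrically. Hence $\|x_t\|_8\le c$. For $Q(\cdot)=I_d$ or $Q(\cdot)=\Sigma(\cdot)^{-1}$,
\begin{equation}\label{lln}
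\frac1T\sum_{t=1}^Tx_tx_t'\otimes Q(t/T)\to\int_0^1\Gamma(v)\otimes Q(v)\,dv\quad\text{in probability}.
\end{equation}
Indeed, for fixed lags $m,m'$, the centered products $u_{t-1-m}u_{t-1-m'}'$ are uncorrelated over $t$. So the average of $u_{t-1-m}u_{t-1-m'}'\otimes Q(t/T)$ converges in $L^2$, to $\int_0^1\Sigma\otimes Q$ if $m=m'$ and to zero otherwise. The geometric decay allows summation over $m,m'$. The matrix $\Gamma(v)$ is positive definite, because $(J',\mathbb AJ',\dots,\mathbb A^{p-1}J')$ is block triangular with identity blocks on the diagonal. Since the $x_tu_t'$ are martingale differences, the OLS error $\delta=(\sum u_tx_t')(\sum x_tx_t')^{-1}$ satisfies
\begin{equation}\label{res}
\delta=\OP(T^{-1/2}),\qquad
\widehat u_j\widehat u_j'-u_ju_j'=-\delta x_ju_j'-u_jx_j'\delta'+\delta x_jx_j'\delta' .
\end{equation}

\begin{proof}[Proof of Proposition \ref{expansion}]
Put $N=Th$ and $\rho=h+N^{-1/2}$. By {\bf A2}(iv), $N\rho\le T\rho^2=o(\sqrt T)$. The event $\mathcal E=\{\|\delta\|\le N^{-1/2}\}$ has probability tending to one. Write $Y_t=O_s(a_t)$ when $\|Y_t\mathbf 1_{\mathcal E}\|_s\le ca_t$. For $s\ge1$ this implies $\sum Y_t=\OP(\sum a_t)$.

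By {\bf A2}(iii), $0\le\ell_{tj}=\ell_{jt}\le c/N$ and, uniformly in real $y$,
\begin{equation}\label{riemann}
\sum_{j>y}\ell_{tj}=F\Big(\frac{t-y}N\Big)+O(1/N),\qquad\sum_{j\in\mathbb Z}\ell_{tj}=1+O(1/N).
\end{equation}
Let $\mu_t=\sum_{j\in\mathcal J}\ell_{tj}\le c$. By independence, $\|\sum_{j\in\mathcal J}\ell_{tj}(u_ju_j'-\Sigma_j)\|_2^2\le c\mu_t/N$. By \eqref{res}, using the residuals adds $O_2(\mu_tN^{-1/2})$. Therefore
\begin{equation}\label{basic}
\widehat V_t=\sum_{j\in\mathcal J}\ell_{tj}\Sigma_j+O_2\big(\sqrt{\mu_t/N}\big).
\end{equation}

Call $\alpha+h/2$, $\beta-h/2$ and the elements of $\mathcal P$ the \emph{cut points}. The \emph{strip} around a cut point $s$ consists of the dates $t$ for which $z_t=(t-sT)/N$ lies in $[-1,1]$. The strips are disjoint for large $T$. Let $\mathcal I$ be the set of dates of $\mathcal J$ that are in no strip. Together, $\mathcal I$ and the strips make up the range of summation in \eqref{est}, up to $O(1)$ dates. Those dates are negligible, since $\|\widehat H_t\|^2=\operatorname{tr}\widehat V_t=O_2(1)$.

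\medskip
\emph{Step 1: the strips.} Around $\alpha+h/2$, \eqref{basic} gives $\widehat V_t=\mu_t\Sigma(\alpha+)+O_2(\rho\sqrt{\mu_t})$. If $\mu_t>0$, Lemma \ref{chol} with $G=\widehat H_t/\sqrt{\mu_t}$ yields
$$
\|\widehat H_t-\sqrt{\mu_t}H(\alpha+)\|\le c\mu_t^{-1/2}\|\widehat V_t-\mu_t\Sigma(\alpha+)\|=O_2(\rho).
$$
If $\mu_t=0$ the left side is zero. By \eqref{riemann}, $\sqrt{\mu_t}=\sqrt{F(z_t)}+O(N^{-1/2})$. The strip around $\beta-h/2$ is symmetric. Around $\tau\in\mathcal P$, \eqref{riemann} and \eqref{basic} give $\widehat V_t=H^\tau(z_t)H^\tau(z_t)'+O_2(\rho)$, and Lemma \ref{chol} applies directly. Thus, in the three cases, $\widehat H_t$ equals
$$
\sqrt{F(z_t)}\,H(\alpha+),\qquad\sqrt{F(-z_t)}\,H(\beta-),\qquad H^\tau(z_t),
$$
up to $O_2(\rho)$. These functions of $z_t$ are H\"older of order $1/2$, the last one by Lemma \ref{chol}. The $z_t$ have spacing $1/N$, so
\begin{equation}\label{strips}
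\sum_{t\text{ in a strip}}\widehat H_t=N\Big(\frac32-\kappa\Big)\{H(\alpha+)+H(\beta-)\}+N\sum_{\tau\in\mathcal P}\int_{-1}^1H^\tau(z)\,dz+\OP(N\rho).
\end{equation}

\medskip
\emph{Step 2: the other dates.} Write $\mathcal D_t=\mathcal D_{H_t}$. If $t\in\mathcal I$ and $|j-t|\le N$, then $j\in\mathcal J$, and $j/T$ and $t/T$ lie in the same Lipschitz piece. Hence $\Sigma_j-\Sigma_t$ and $\mathcal D_j-\mathcal D_t$ are $O(h)$, and $\mu_t=1+O(\rho^2)$. By \eqref{basic}, $\widehat V_t-\Sigma_t=O_2(\rho)$, so Lemma \ref{chol} gives $\widehat H_t-H_t=\mathcal D_t(\widehat V_t-\mu_t\Sigma_t)+O_1(\rho^2)$. Summing, with $\bar{\mathcal D}_j=\sum_{t\in\mathcal I}\ell_{tj}\mathcal D_t$,
$$
\sum_{t\in\mathcal I}(\widehat H_t-H_t)=\sum_{t\in\mathcal I}\sum_{j\in\mathcal J}\ell_{tj}\mathcal D_t(\Sigma_j-\Sigma_t)+\sum_{j\in\mathcal J}\bar{\mathcal D}_j(\widehat u_j\widehat u_j'-\Sigma_j)+\OP(T\rho^2).
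$$
In the double sum, the $O(N)$ indices $j\notin\mathcal I$ contribute $O(Nh)$. On exchanging $t$ and $j$, the remaining part equals
$$
\frac12\sum_{t,j\in\mathcal I}\ell_{tj}(\mathcal D_t-\mathcal D_j)(\Sigma_j-\Sigma_t)=O(Th^2).
$$
In the single sum, the maps $\bar{\mathcal D}_j$ are deterministic and bounded. By \eqref{res}, replacing $\widehat u_j$ by $u_j$ changes it by $\OP(1)$. Indeed, the terms linear in $\delta$ multiply martingales of order $\sqrt T$, and the quadratic terms multiply sums of order $T$. Next, $\bar{\mathcal D}_j=\mathcal D_j+O(\rho)$ for all but $O(N)$ indices of $\mathcal J$, and $\mathcal J$ omits $O(N)$ dates of $(\alpha T,\beta T]$. Replacing $\bar{\mathcal D}_j$ by $\mathcal D_j$, and $\mathcal J$ by $(\alpha T,\beta T]$, therefore adds a sum of independent centered terms with variance $O(T\rho^2+N)=o(T)$. Since $\mathcal D_j(u_ju_j'-\Sigma_j)=H_j\eta_j$, we obtain
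\begin{equation}\label{interior}
\sum_{t\in\mathcal I}(\widehat H_t-H_t)=\sum_{\alpha T<t\le\beta T}H_t\eta_t+\oP(\sqrt T).
\end{equation}

\medskip
\emph{Step 3: the total.} In rescaled time, $\mathcal I$ covers $[\alpha,\beta]$ except for a length $3h/2$ at each end and a length $h$ on each side of each $\tau\in\mathcal P$. Hence
$$
\sum_{t\in\mathcal I}H_t=qT\bar H(r)-\frac{3N}2\{H(\alpha+)+H(\beta-)\}-N\sum_{\tau\in\mathcal P}\{H(\tau-)+H(\tau+)\}+O(Nh+1).
$$
Add \eqref{strips} and \eqref{interior} to this equation and divide by $[qT]+1=qT+O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
The vectors
$$
Y_t=\begin{pmatrix}x_t\otimes\Sigma_t^{-1}u_t\\ q^{-1}\mathbf 1_{\{\alpha T<t\le\beta T\}}\vc(\Phi_iH_t\eta_t)\end{pmatrix}
$$
are martingale differences with bounded fourth moments. Their conditional covariances are block diagonal, because the first and third moments of $\epsilon_t$ vanish. The averages of the two blocks converge to $\Lambda_1$, by \eqref{lln}, and to $W_i(r)$, as a Riemann sum. Hence $T^{-1/2}\sum Y_t\Rightarrow\mathcal N(0,\operatorname{diag}\{\Lambda_1,W_i(r)\})$. Now
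$$
\hat{\bar\theta}_r^q(i;h)-\bar\theta_r^q(i)-h\Phi_iB(r)=(\widehat\Phi_i^{als}-\Phi_i)\bar{\widehat H}(r)+\Phi_i\{\bar{\widehat H}(r)-\bar H(r)-hB(r)\}.
$$
The differential of $\Phi_i=J\mathbb A^iJ'$ is $\sum_{m=0}^{i-1}\Phi_m\,(dA_0)\,\mathbb A^{i-1-m}J'$. By \eqref{gls} and Proposition \ref{expansion}, the left side of \eqref{clt} therefore equals
$$
\big(\overline C_i(r)\Lambda_1^{-1},\ I_{d^2}\big)\,T^{-1/2}\sum_{t=1}^TY_t+\oP(1).
$$
This proves \eqref{clt}. The leading term does not involve $h$, and $2h$ also satisfies {\bf A2}(iv). So \eqref{jack}, in which the two biases cancel, has the same representation.
\end{proof}

It remains to prove the ALS expansion, which PR take as known.

\begin{proof}[Proof of Lemma \ref{als}]
Put $n=Tb_T$, so that $T/n^2\to0$. As $K$ is bounded and unimodal, a sum of weights over consecutive dates equals the corresponding integral of $K$ up to $O(1/n)$. Thus $\sum_j\|w_{tj}\|\le c$ and $\sum_j\|w_{tj}\|^2\le c/n$. For a common bandwidth, the weights over $1\le j\le T$ add up to at least $1/2-o(1)$, so $\|P_t^{-1}\|\le c$ in all the cases allowed. Moreover, $P_t-\Sigma_t\to0$ uniformly when $t/T$ stays away from $0$, $1$ and the partition points. Hence
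\begin{equation}\label{pt}
T^{-1}\sum_t\|P_t^{-1}-\Sigma_t^{-1}\|^2\to0 .
\end{equation}

Write $\widehat\Sigma_t=P_t+Z_t+R_t$, where $Z_t=\sum_jZ_{tj}$ and $Z_{tj}=w_{tj}\odot(u_ju_j'-\Sigma_j)$. By \eqref{burk}, $Z_t$ and the kernel averages of the entries of $x_ju_j'$ have $L^4$ norm $O(n^{-1/2})$. By \eqref{res}, the event $\mathcal E'=\{\|\delta\|\le n^{-1/2}\}$ has probability tending to one and $\|R_t\mathbf 1_{\mathcal E'}\|_4\le c/n$. Since $T/n^2\to0$, a union bound gives $\max_t(\|Z_t\|+\|R_t\|)=\oP(1)$. So, with probability tending to one, for all $t$,
\begin{equation}\label{inv}
\widehat\Sigma_t^{-1}=P_t^{-1}-P_t^{-1}Z_tP_t^{-1}+O(\|R_t\|+\|Z_t\|^2).
\end{equation}
With \eqref{lln} and \eqref{pt}, this shows that $T^{-1}\sum x_tx_t'\otimes\widehat\Sigma_t^{-1}\to\Lambda_1$ in probability.

It now suffices to show that $\sum x_t\otimes(\widehat\Sigma_t^{-1}-\Sigma_t^{-1})u_t=\oP(\sqrt T)$. Insert \eqref{inv}. The martingale $\sum x_t\otimes(P_t^{-1}-\Sigma_t^{-1})u_t$ has variance $o(T)$ by \eqref{pt}. The remainder in \eqref{inv} contributes $\OP(T/n)$ by the Cauchy--Schwarz inequality. What is left is $-\sum_{t,j}Y_{tj}$, with $Y_{tj}=x_t\otimes P_t^{-1}Z_{tj}P_t^{-1}u_t$. The terms with $t=j$ contribute $\OP(T/n)$. Group the others by their larger index $s$:
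$$
\sum_{t\ne j}Y_{tj}=\sum_s\Big(\sum_{j<s}Y_{sj}+\sum_{t<s}Y_{ts}\Big).
$$
The first inner sum is linear in $u_s$ and the second is linear in $u_su_s'-\Sigma_s$, both with $\mathcal F_{s-1}$-measurable coefficients. They are therefore martingale differences in $s$. Both have $L^2$ norm $O(n^{-1/2})$: the first by \eqref{burk} and $\|x_s\|_4\le c$, the second because the $x_tu_t'$ are uncorrelated. The total is $\OP(\sqrt{T/n})$. Since $T/n=o(\sqrt T)$, the proof is complete.
\end{proof}

\section*{References}
\begin{description}
\item[]{\sc Edelman, A., and Mascarenhas, W.F.} (1995) On Parlett's matrix norm inequality for the Cholesky decomposition. \textit{Numerical Linear Algebra with Applications} 2, 243--250.
\item[]{\sc Figueroa-L\'opez, J.E., Pang, J., and Wu, B.} (2024) Estimation of integrated volatility functionals with kernel spot volatility estimators. arXiv:2407.09759.
\item[]{\sc Hall, P., and Heyde, C.C.} (1980) \textit{Martingale Limit Theory and Its Application}. Academic Press, New York.
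\item[]{\sc Jacod, J., and Rosenbaum, M.} (2013) Quarticity and other functionals of volatility: efficient estimation. \textit{Annals of Statistics} 41, 1462--1484.
\item[]{\sc Jacod, J., and Rosenbaum, M.} (2015) Estimation of volatility functionals: the case of a $\sqrt n$ window. In \textit{Large Deviations and Asymptotic Methods in Finance}, 559--590. Springer.
\item[]{\sc Li, J., Liu, Y., and Xiu, D.} (2019) Efficient estimation of integrated volatility functionals via multiscale jackknife. \textit{Annals of Statistics} 47, 156--176.
\item[]{\sc Mies, F.} (2023) Functional estimation and change detection for nonstationary time series. \textit{Journal of the American Statistical Association} 118, 1011--1022.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2012) Adaptive estimation of vector autoregressive models with time-varying variance: application to testing linear causality in mean. \textit{Journal of Statistical Planning and Inference} 142, 2891--2912. Working paper version: arXiv:1007.1193.
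\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2020) Orthogonal impulse response analysis in presence of time-varying covariance. arXiv:2003.11188, version dated October 1, 2020.
\item[]{\sc Schucany, W.R., and Sommers, J.P.} (1977) Improvement of kernel type density estimators. \textit{Journal of the American Statistical Association} 72, 420--423.
\item[]{\sc Xu, K.L., and Phillips, P.C.B.} (2008) Adaptive estimation of autoregressive models with time-varying variances. \textit{Journal of Econometrics} 142, 265--280.
\end{description}

\end{document}
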